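# THE SHORTEST TRANSLATIONS THAT SEPARATE TWO OVERLAPPING ELLIPSOIDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two overlapping ellipsoids in $\mathbb R^n$ can be pulled apart by a translation whose length is the absolute value of their signed distance. We ask what the set of all such shortest translations can look like. For $n\le4$ it is a finite union of round spheres, points included. For every $n\ge5$ it can be a closed curve lying on an algebraic curve of genus two. When it is finite, it has at most $2n$ points for concentric ellipsoids and at most $3n^2/8+O(n)$ points in general, and there are pairs with arbitrarily close centers for which it has at least $n^2/4-O(n)$ points. The largest number of strict local optima lies between $\lfloor n^2/2\rfloor+2$ and $(n+1)(n+2)$, which disproves the bound of four suggested by the experiments of Iwata, Nakatsukasa and Takeda. We also settle two other open problems of theirs: we characterize when their two-parameter eigenvalue problem has infinitely many solutions, and we prove that the optimal Lagrange multipliers are Pareto minimal among the positive ones.

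**Key words.** ellipsoids, signed distance, non-convex optimization, KKT conditions, hyperbolic polynomials, two-parameter eigenvalue problem

**AMS subject classifications.** 90C26, 52A20, 14P25, 15A22

## 1. Introduction.

Let $E_j=\{y:(y-b_j)^\top A_j^{-1}(y-b_j)\le1\}$, $j=1,2$, be ellipsoids in $\mathbb R^n$, where $n\ge2$ and $A_j$ is symmetric positive definite. Put $d=b_1-b_2$. Their signed distance is $-r$, where
$$r=\min_{\|w\|=1}h(w),\qquad h(w)=\sqrt{w^\top A_1w}+\sqrt{w^\top A_2w}-d^\top w. \tag{1.1}$$
The function $h$ is the support function of $\{y_2-y_1:y_j\in E_j\}$, and the ellipsoids overlap exactly when $r>0$. In that case, the shortest translations of $E_1$ that remove the overlap are the vectors $rw$, where $w$ runs over the set $W$ of minimizers of (1.1).

Iwata, Nakatsukasa and Takeda [6] compute $r$ by enumerating Karush-Kuhn-Tucker (KKT) points through a two-parameter eigenvalue problem. One minimizer suffices for that purpose. To resolve a collision, however, one must choose a direction, and it is natural to ask what the choices are. This paper studies the shape and size of $W$.

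For a point inside a single ellipsoid the answer is classical. The solution set is a *round sphere*, meaning a nonempty intersection of the unit sphere with an affine subspace [10], and there is at most one non-global local minimizer [9]. For two ellipsoids, the experiments in [6, §7.2] never showed more than four local optima, and a bound of four was left as an open problem. Chirikjian and Shiffman [1, §5.1] describe an ellipsoid that touches the sum of two concentric ellipsoids from inside at $2n$ points. After a linear change of variables, this already gives $2n$ global optima. We know of no earlier superlinear example for (1.1), and of no description of $W$.

Our results for overlapping ellipsoids are as follows.

1. If $n\le4$, or $d=0$, or $A_1A_2=A_2A_1$, or $\det(x_0I+x_1A_1+x_2A_2)$ is irreducible, then $W$ is a finite disjoint union of round spheres. For every $n\ge5$, it can instead be a simple closed curve whose Zariski closure has genus two.
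2. The largest finite value $G(n)$ of $|W|$ satisfies
$$16\lfloor(n+2)/8\rfloor^2\le G(n)\le\tfrac38(n+1)(n+3)+2.$$
Moreover, $G(2)=4$ and $G(3)=6$. For concentric ellipsoids the largest finite value is exactly $2n$.
3. The largest number $L(n)$ of strict local minimizers of (1.1) satisfies
$$\lfloor n^2/2\rfloor+2\le L(n)\le(n+1)(n+2).$$
The lower bound holds already for concentric ellipsoids.

Along the way we answer the questions of [6, §5.2] on singular eigenvalue problems and of [6, §7.2] on the ordering of the multipliers.

Our approach is to read $W$ off a plane curve in the space of Lagrange multipliers. For the lower bounds we design such curves by small perturbations in the manner of Hilbert [5], and we turn them into matrices by the Helton–Vinnikov theorem [4, 8]. The closest earlier work is that of Degtyarev, Itenberg and Kharlamov [2], who showed that the maximum number of components of an intersection of three real quadrics grows quadratically with the dimension. We use their upper bound. Their lower bound does not apply directly, because the quadrics that come from two ellipsoids are special.

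Section 2 derives optimality conditions, and Section 3 treats the degenerate case of the eigenvalue problem. Section 4 concerns the shape of $W$. Sections 5 and 6 count global and local optima, respectively.

## 2. Optimality conditions.

It helps to treat the unit ball as a third ellipsoid. An *instance* consists of positive definite matrices $A_0,A_1,A_2$ and a vector $d$. We put
$$s_i(w)=\sqrt{w^\top A_iw},\qquad f(w)=s_1(w)+s_2(w)-s_0(w)-d^\top w.$$
The instance is *normalized* if $f\ge0$ and the set $W=\{w:f(w)=0,\ s_0(w)=1\}$ is nonempty. An overlapping pair, scaled so that $r=1$, is a normalized instance with $A_0=I$. Conversely, the substitution $w\mapsto A_0^{-1/2}w$ turns a normalized instance into an overlapping pair with $r=1$.

For $x=(x_0,x_1,x_2)$, let $e_1,e_2,e_3$ be the elementary symmetric polynomials, and define
$$A(x)=\sum_ix_iA_i,\qquad p=\det A(x),\qquad q=d^\top\operatorname{adj}A(x)\,d,$$
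$$\psi=\frac qp,\qquad \Theta=\sum_i\frac1{x_i}-\psi=\frac{e_2p-e_3q}{e_3p}.$$
Writing $\partial_i=\partial/\partial x_i$ and $u=A(x)^{-1}d$, we have
$$\partial_i\Theta=u^\top A_iu-x_i^{-2}. \tag{2.1}$$
We call $(1,0,0)$, $(0,1,0)$ and $(0,0,1)$ the *vertices*. They are the only common projective zeros of $e_2$ and $e_3$, and $p$ is positive at each of them.

Let $(\sigma_0,\sigma_1,\sigma_2)=(-1,1,1)$. If $e_3(x)\ne0$ and $A(x)u=d$, then expanding the squares shows that, for every $y$,
$$2f(y)=(y-u)^\top A(x)(y-u)+\Big(\sum_i\frac1{x_i}-d^\top u\Big)-\sum_ix_i\Big(\sigma_is_i(y)-\frac1{x_i}\Big)^2. \tag{2.2}$$

### 2.1. Necessary conditions.

For $w\in W$, let $x(w)=(-1,1/s_1(w),1/s_2(w))$. The following lemma adapts the optimality condition for the trust-region subproblem [10].

**Lemma 2.1.** *In a normalized instance, let $w\in W$ and $x=x(w)$. Then $A(x)w=d$, $d^\top w=\sum_i1/x_i$, $A(x)\succeq0$, and*
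$$\{y\in W:x(y)=x\}=\{y:A(x)y=d,\ s_0(y)=1\}. \tag{2.3}$$
*If $p(x)\ne0$, then $\nabla\Theta(x)=0$.*

*Proof.* The first two assertions say that $\nabla f(w)=0$ and $f(w)=0$. For $s_0(y)=1$, identity (2.2) with $u=w$ becomes
$$(y-w)^\top A(x)(y-w)=2f(y)+\sum_{i=1,2}x_i\big(s_i(y)-1/x_i\big)^2\ge0.$$
The lines spanned by such vectors $y-w$ are dense, so $A(x)\succeq0$. If also $A(x)y=d$, the left-hand side vanishes, so $y\in W$ and $x(y)=x$. The reverse inclusion in (2.3) is the first assertion applied to $y$. The last assertion follows from (2.1). □

### 2.2. Sufficient conditions.

Our examples of global optima have the block form
$$A(x)=B(x)\oplus C(x),\qquad d=(d',0), \tag{2.4}$$
where $B(x)=\sum x_iB_i$ and $C(x)=\sum x_iC_i$. Then $\psi=d'^\top B(x)^{-1}d'$. Put $S=\det C(x)$ and $\Omega=\{x:x_0<0,\ x_1>0,\ x_2>0\}$.

**Lemma 2.2.** *Assume (2.4). Let $\gamma\subset\Omega$ be invariant under positive scaling and contain a point above every $(x_1,x_2)$ with $x_1,x_2>0$. Suppose that $B\succ0$, $C\succeq0$ and $\Theta=0$ on $\gamma$. Then $f\ge0$, and $W$ consists of the vectors $(B(x)^{-1}d',v)$ with $x\in\gamma$, $x_0=-1$ and*
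$$C(x)v=0,\qquad v^\top C_iv=-\partial_i\Theta(x)\quad(i=0,1,2). \tag{2.5}$$
*Each such vector $w$ satisfies $x(w)=x$. Moreover:*

*(a) If $S(x)\ne0$ and $\nabla\Theta(x)\ne0$, then (2.5) has no solution.*

*(b) If $S(x)=0$, $\nabla S(x)\ne0$ and $-\nabla\Theta(x)=\kappa\nabla S(x)$ with $\kappa\ge0$, then the solutions are $\pm\sqrt\kappa\,v_*$, where $v_*v_*^\top=\operatorname{adj}C(x)$.*

*Proof.* Given $y\ne0$, choose $x\in\gamma$ with $x_i=1/s_i(y)$ for $i=1,2$, and put $u=(B(x)^{-1}d',0)$. By (2.2),
$$2f(y)=(y-u)^\top A(x)(y-u)+|x_0|\big(s_0(y)+1/x_0\big)^2\ge0.$$
Equality forces $y=u+(0,v)$ with $C(x)v=0$, and $s_i(y)^2=x_i^{-2}$ for all $i$. By (2.1), this is (2.5). Conversely, (2.5) makes every term on the right of (2.2) vanish.

In case (a), $v$ would have to be zero, which is impossible. In case (b), the kernel of $C(x)$ is spanned by $v_*$, and $\partial_iS=v_*^\top C_iv_*$. □

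### 2.3. Ordering of the multipliers.

A KKT point of (1.1) is a unit vector $w$ with $\nabla h(w)=\varphi w$, and then $\varphi=h(w)$. In [6, §3.2] it is assigned the multipliers $\lambda=\varphi s_1(w)$ and $\mu=\varphi s_2(w)$. The next result extends the comparison of stationary values for one multiplier [3].

**Proposition 2.3.** *Let $w,w'$ be KKT points with distinct pairs of positive multipliers $(\lambda,\mu)$ and $(\lambda',\mu')$. If $\lambda'\le\lambda$ and $\mu'\le\mu$, then $h(w')<h(w)$.*

*Proof.* Put $u=\varphi w$ and $u'=\varphi'w'$. Since $w\ne w'$, the Cauchy–Schwarz inequality shows that
$$\Delta_1=\lambda\lambda'-u^\top A_1u'>0,\qquad \Delta_2=\mu\mu'-u^\top A_2u'>0.$$
Multiply the KKT equation $A_1u/\lambda+A_2u/\mu-u=d$ by $u'^\top$ and use $d^\top u'=\lambda'+\mu'-\varphi'^2$. This gives $\varphi'^2-u^\top u'=\Delta_1/\lambda+\Delta_2/\mu$. Exchanging the two points and subtracting, we obtain
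$$\varphi'^2-\varphi^2=\Delta_1\Big(\frac1\lambda-\frac1{\lambda'}\Big)+\Delta_2\Big(\frac1\mu-\frac1{\mu'}\Big)<0.\qquad\square$$

Thus the multipliers of a global solution are Pareto minimal among the positive ones. This is the property discussed in [6, §7.2], where the context concerns the smallest multipliers although the inequalities are printed the other way round.

## 3. Degenerate case analysis.

We first show that a curve of critical points of $\Theta$ cannot occur away from $e_3p=0$.

**Lemma 3.1.** *For every instance, the equations $\partial_1\Theta=\partial_2\Theta=0$ have finitely many complex solutions with $x_0=-1$ and $e_3p\ne0$.*

*Proof.* We may take $A_0=I$. Suppose there are infinitely many solutions. Then both derivatives vanish along the curve $K=0$, for some irreducible complex form $K$ not dividing $e_3p$. On the affine curve $K(-1,x_1,x_2)=0$, the function $\Theta$ is therefore a constant, say $\zeta-1$.

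The function $\Theta_\zeta=\Theta+(\zeta-1)/x_0$ vanishes to second order along this curve. Hence $K^2$ divides
$$\Gamma_\zeta=e_3p\,\Theta_\zeta=(\zeta x_1x_2+x_0x_1+x_0x_2)\,p-e_3q.$$
Since $\partial_1\Gamma_\zeta(1,0,0)=1$, we have $K(1,0,0)\ne0$. We may thus take $K$ monic in $x_0$.

Fix $x_1,x_2>0$. We claim that all roots of $K(z,x_1,x_2)$ are real. Let $\rho_j>0$ be the eigenvalues of $x_1A_1+x_2A_2$, and let $d_j$ be the coordinates of $d$ in an orthonormal eigenbasis. Put $m_j=\rho_jd_j^2$ and $\kappa=1/x_1+1/x_2$. Then
$$g(z):=z\,\Theta_\zeta(z,x_1,x_2)=\kappa z+\zeta-\|d\|^2+\sum_j\frac{m_j}{z+\rho_j}.$$
A nonreal root $z$ of $K$ satisfies $g(z)=g'(z)=0$. The equation $g'(z)=0$ gives
$$\kappa=\sum_j\frac{m_j}{(z+\rho_j)^2}<\sum_j\frac{m_j}{|z+\rho_j|^2},$$
and the equation $\operatorname{Im}g(z)=0$ gives
$$\operatorname{Im}\zeta=\operatorname{Im}z\,\Big(\sum_j\frac{m_j}{|z+\rho_j|^2}-\kappa\Big).$$
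So all nonreal roots lie on the same side of the real axis.

The sum of the roots is a linear function of $(x_1,x_2)$. It is real at $(1,0)$, because $K(z,1,0)$ divides $\Gamma_\zeta(z,1,0)=z\,p(z,1,0)$, which has only real roots. The same holds at $(0,1)$. Hence the sum is always real, and the claim follows.

For all but finitely many $x_2>0$, we therefore find a real point $x=(z,1,x_2)$ with $K(x)=0$ and $e_3p\ne0$. By (2.1), the real vector $u=A(x)^{-1}d$ satisfies $u^\top A_1u=1$ and $u^\top A_2u=x_2^{-2}$. This is impossible for large $x_2$, since $A_2\succ0$. □

The algorithm of [6] solves $\det M_1=\det M_2=0$ for $(\lambda,\mu)$, where
$$M_1=\begin{bmatrix}\mu A_1&N\\N&\mu dd^\top\end{bmatrix},\qquad M_2=\begin{bmatrix}\lambda A_2&N\\N&\lambda dd^\top\end{bmatrix},\qquad N=\lambda\mu I-\mu A_1-\lambda A_2.$$
By [6, Lemma 5.1], its matrix pencils are singular exactly when this system has infinitely many solutions. A necessary and sufficient condition was left open there.

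**Theorem 3.2.** *The system $\det M_1=\det M_2=0$ has infinitely many complex solutions if and only if, for all $\alpha,\beta>0$, the matrix $\alpha A_1+\beta A_2$ has an eigenvector orthogonal to $d$.*

*Proof.* Let $v$ be such an eigenvector, with eigenvalue $\rho$. At $(\lambda,\mu)=(\rho/\alpha,\rho/\beta)$ we have $Nv=0$, so $(0,v)$ is a null vector of both $M_1$ and $M_2$. Different ratios $\alpha/\beta$ give different solutions.

Conversely, suppose there are infinitely many solutions. The only one with $\lambda\mu=0$ is the origin. For $\lambda\mu\ne0$, put $A_0=I$ and $x=(-1,1/\lambda,1/\mu)$, so that $N=-\lambda\mu A(x)$. The determinant formula in the proof of [6, Lemma 3.1], together with (2.1), gives for $i=1,2$
$$\det M_i=\pm(\lambda\mu)^{2n}x_i^2\,p^2\partial_i\Theta,\qquad p^2\partial_i\Theta=q\,\partial_ip-p\,\partial_iq-p^2/x_i^2.$$
By Lemma 3.1, infinitely many solutions satisfy $p=0$, and hence $q\,\partial_1p=0$. So some irreducible factor $K$ of $p$ divides $q\,\partial_1p$.

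For $\alpha,\beta>0$, the polynomial $p(z,\alpha,\beta)$ is monic of degree $n$ with real roots. Thus $K$ has a real zero $x=(z,\alpha,\beta)$. At this point $\operatorname{adj}A(x)=\pm vv^\top$ for a real vector $v$, and
$$0=q\,\partial_1p=(d^\top v)^2\,v^\top A_1v.$$
If $v\ne0$, it is the required eigenvector. If $v=0$, the kernel of $A(x)$ has dimension at least two, so it contains a nonzero vector orthogonal to $d$. □

## 4. The shape of the solution set.

### 4.1. Conditions for roundness.

**Theorem 4.1.** *For overlapping ellipsoids, $W$ is a finite disjoint union of round spheres, except possibly when $d\ne0$ and $\det(x_0I+x_1A_1+x_2A_2)$ has an irreducible factor of degree $k$ with $2\le k\le n-3$.*

*Proof.* Scale so that $r=1$, and let $X=\{x(w):w\in W\}$. If $X$ is finite, the assertion follows from (2.3). Suppose that $X$ is infinite. By Lemmas 2.1 and 3.1, some irreducible factor $K$ of $p$ vanishes at infinitely many points of $X$. Let $k=\deg K$. Note that $K$ is nonzero at the vertices.

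Write $\psi=\tilde q/\tilde p$ in lowest terms. For $x=x(w)$, Lemma 2.1 gives
$$\psi(x_0+\tau,x_1,x_2)=w^\top A(x)\big(A(x)+\tau I\big)^{-1}A(x)w\ \longrightarrow\ d^\top w=\frac{e_2(x)}{e_3(x)}\qquad(\tau\downarrow0).$$
Thus $e_2\tilde p-e_3\tilde q$ vanishes on $X$ and is divisible by $K$. If $d=0$, then $K$ would divide the irreducible form $e_2$, which vanishes at the vertices. Hence $d\ne0$. Also, $K$ does not divide $\tilde p$, as it would then divide $\tilde q$. So $K\tilde p$ divides $p$.

The curves $K=0$ and $e_3=0$ meet in $3k$ points, counted with multiplicity, and $e_2\ne0$ at each of them. Since $e_2\tilde p\equiv e_3\tilde q\pmod K$, the curve $\tilde p=0$ meets $K=0$ at these points with at least the same multiplicities. Bézout's theorem yields $\deg\tilde p\ge3$, and so $k\le n-3$.

It remains to exclude $k=1$. In that case the semialgebraic set $X$ contains a segment $x+\tau\xi$, $|\tau|<\tau_0$, of the line $K=0$. Here $\xi_0=0$, and $\xi_1\xi_2\ne0$ because the line misses the vertices. As $A(x+\tau\xi)\succeq0$, we have $\ker A(x)\subseteq\ker A(\xi)$.

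Diagonalize $A(x)$ and $A(\xi)$ simultaneously on the range of $A(x)$, which contains $d$. For small $\tau$, the first two assertions of Lemma 2.1 then give
$$\sum_j\frac{a_j}{1+\tau\theta_j}=-1+\frac1{x_1+\tau\xi_1}+\frac1{x_2+\tau\xi_2},\qquad a_j\ge0,\ \theta_j\in\mathbb R.$$
This is an identity of rational functions. As $\tau\to\infty$, the left-hand side has a nonnegative limit and the right-hand side tends to $-1$, a contradiction. □

The exception is void for $n\le4$. It is also void when the determinant is irreducible, and when $A_1$ and $A_2$ commute, since all factors are then linear.

### 4.2. A curve of genus two.

The exceptional case does occur in the first dimension allowed by Theorem 4.1.

**Theorem 4.2.** *For every $n\ge5$ there are overlapping ellipsoids for which $W$ is a simple closed curve whose Zariski closure is irreducible of geometric genus two. In particular, $W$ is not a finite union of round spheres.*

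*Proof.* Let $n=5$, $\mathbf 1=(1,1,1)^\top$ and $y_i=e_1+6x_i$. In (2.4), take $d'=\mathbf 1$ and
$$B(x)=e_1\mathbf 1\mathbf 1^\top+\tfrac75\operatorname{diag}(e_1-x_0,\ e_1-x_1,\ e_1-x_2),\qquad C(x)=\begin{bmatrix}y_0+y_1&y_0\\y_0&y_0+y_2\end{bmatrix}.$$
Both matrices are positive definite at the vertices. Put
$$T=\prod_i(e_1-x_i)=e_1e_2-e_3,\qquad D=e_1(e_1^2+e_2)+\tfrac75T.$$
Direct computation gives
$$\det B=\tfrac{49}{25}D,\qquad\psi=\frac{e_1^2+e_2}{D},\qquad S=15e_1^2+36e_2.$$
Consequently,
$$\Theta=-\omega TS,\qquad \omega=-\frac1{15e_3D}. \tag{4.1}$$

On the plane $x_0=-1$ we have
$$T=(x_1-1)(x_2-1)(x_1+x_2),\qquad S=15(x_1+x_2-1)^2+36(x_1-1)(x_2-1)-36.$$
In the quadrant $x_1,x_2\ge1$, the function $S$ increases in each variable, and it is negative at the corner. So the region $\{x_1\ge1,\ x_2\ge1,\ S\ge0\}$ is bounded by two half-lines and by an arc $J$ of the conic $S=0$. The endpoints of $J$ are $(1,\sqrt{12/5})$ and $(\sqrt{12/5},1)$. Let $\gamma$ be the cone over this boundary. It contains a point above every positive $(x_1,x_2)$.

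On $\gamma$ we have $e_1>0$, and the diagonal part of $B$ is nonnegative with at most one zero entry. Hence $B\succ0$ and $\omega>0$. Also $C\succeq0$, because $S\ge0$ and $y_0+y_1>0$. By (4.1), $\Theta=0$ on $\gamma$, so Lemma 2.2 applies.

On the open half-lines, $S\ne0$ and $-\nabla\Theta=\omega S\nabla T\ne0$, so these contribute nothing. On $J$, we have $-\nabla\Theta=\omega T\nabla S$, so the solutions of (2.5) are
$$v=(v_1,v_2)=\pm\sqrt{\frac{\omega T}{y_0+y_1}}\;(-y_0,\ y_0+y_1).$$
The function $T$ is positive inside $J$ and zero at its endpoints. Thus $W$ consists of two copies of $J$ joined at the ends.

On the conic $S=0$ we have $D=-\frac75e_3$, and hence
$$v_2^2=\frac{T\,(y_0+y_1)}{21e_3^2}. \tag{4.2}$$
The other coordinates of $w$ are rational functions of $x$ and $v_2$. Conversely, $x$ is a rational function of $w$, since $v_1/v_2$ is the projection of the conic from its point $y_0=y_1=0$. So the Zariski closure of $W$ is birational to the double cover (4.2) of the conic.

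The line $y_0+y_1=0$ is tangent to the conic, since $S=-y_0^2$ on it. The curve $T=0$ meets the conic in six distinct points: on $x_0+x_1=0$ we have $S=15x_2^2-36x_1^2$, and the other two lines are symmetric. The cover therefore has exactly six branch points, so it is irreducible of genus two.

For $n>5$, append the block $e_1I_{n-5}$ to $B$ and append zeros to $d'$. □

## 5. The number of global solutions.

We parametrize the conic $e_2=0$ by
$$c(t)=(-t(1-t),\ 1-t,\ t),\qquad c(\infty)=(1,0,0).$$
The vertices correspond to $t=0,1,\infty$. For $0<t<1$, the point $c(t)$ lies in $\Omega$ and is a positive multiple of $(-1,1/t,1/(1-t))$. We also use the formula
$$(s_1+s_2)^2=\min_{0<t<1}\Big(\frac{s_1^2}t+\frac{s_2^2}{1-t}\Big), \tag{5.1}$$
whose unique minimizer is $t=s_1/(s_1+s_2)$. It underlies the usual outer approximation of a sum of ellipsoids [7].

### 5.1. Upper bounds.

**Proposition 5.1.** *If $d=0$ and $W$ is finite, then $|W|\le2n$. The bound is attained for every $n$.*

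*Proof.* Scale so that $r=1$. By (5.1), $A(c(t))\succeq0$ for $0<t<1$. The polynomial $p(c(t))$ has degree at most $2n$, is nonzero at $t=0$, and is nonnegative on $(0,1)$. So it has at most $n$ zeros in $(0,1)$. By Lemma 2.1, $W$ is a union of unit spheres of kernels of $A(c(t))$ at these zeros. Since $W$ is finite, each zero contributes at most two points.

For sharpness we use the configuration of [1]. Take $A_1=\operatorname{diag}(t_j^2)$ and $A_2=\operatorname{diag}((1-t_j)^2)$ with distinct $t_j\in(0,1)$. The triangle inequality gives $h(w)\ge\|w\|$, with equality exactly on the coordinate axes. □

For general $d$ we use [2, Theorem 1.1.1]. It states that, for $N\ge4$, a nonsingular complete intersection of three real quadrics in $\mathbb{RP}^N$ has at most $\frac32k(k-1)+2$ connected components, where $k=\lfloor N/2\rfloor+1$. For $N=4$ the maximum is six [2, §1.1].

**Theorem 5.2.** *For overlapping ellipsoids, $W$ has at most $\frac38(n+1)(n+3)+2$ connected components. It has at most four if $n=2$, and at most six if $n=3$.*

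*Proof.* Suppose $W$ has $m\ge2$ components, and choose neighborhoods of them in the unit sphere with disjoint closures. Let $r'>r$ be a regular value of $h$ on the sphere, so close to $r$ that $\{h\le r'\}$ lies in their union. Then $\{h=r'\}$ has at least $m$ components, and at least $2m$ points if $n=2$.

In $\mathbb{RP}^{n+1}$, with coordinates $(w,z_1,z_2)$, consider the quadrics
$$z_1^2=w^\top A_1w,\qquad z_2^2=w^\top A_2w,\qquad(z_1+z_2-d^\top w)^2=r'^2\|w\|^2.$$
At a real solution, none of $z_1$, $z_2$ and $z_1+z_2-d^\top w$ vanishes. The solutions at which all three have the same sign therefore form a union of components, and this union is homeomorphic to $\{h=r'\}$. The quadrics meet transversally there, because $r'$ is a regular value.

These components survive a small perturbation that makes the intersection nonsingular. For $n\ge3$, the bounds quoted above apply with $N=n+1$. For $n=2$, Bézout's theorem gives $2m\le8$. □

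Together with Proposition 5.1, this shows that $G(2)=4$ and $G(3)=6$.

### 5.2. Hyperbolic forms.

A real ternary form $S$ of degree $k$ with $S(\mathbf 1)>0$ is *hyperbolic* if, for every real $x$,
$$S(x-\tau\mathbf 1)=S(\mathbf 1)\prod_{j=1}^k\big(\nu_j(x)-\tau\big)\qquad\text{with real }\nu_1(x)\le\dots\le\nu_k(x).$$
The *eigenvalues* $\nu_j$ depend continuously on $S$ and $x$. The form is *strictly hyperbolic* if they are distinct for all $x\notin\mathbb R\mathbf 1$. This is an open condition on $S$ [12]. Put $\Lambda(S)=\{x:\nu_1(x)\ge0\}$.

The Helton–Vinnikov theorem [4], in the form given in [8], states that every hyperbolic ternary form of degree $k$ equals $\det\sum_ix_iC_i$ for real symmetric $k\times k$ matrices $C_i$ whose sum is a positive multiple of $I$. The $\nu_j(x)$ are then the eigenvalues of $C(x)$, up to a positive factor. In particular, $\Lambda(S)$ is the convex cone $\{x:C(x)\succeq0\}$.

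The form $e_2$ is strictly hyperbolic, and the boundary rays of $\Lambda_0:=\Lambda(e_2)$ are spanned by the points $c(t)$, $t\in\mathbb R\cup\{\infty\}$. Every real polynomial of degree at most $2k$ equals $R(c(t))$ for some real form $R$ of degree $k$. Its coefficient of $t^{2k}$ is $R(c(\infty))$.

### 5.3. Quadratically many solutions.

The idea is to let the first block in (2.4) produce a convex curve $\gamma$ that oscillates about a conic. The second block is then chosen so that its positive semidefinite cone contains $\gamma$ and touches it many times.

**Theorem 5.3.** *Let $m\ge1$ and $n\ge8m-2$. There are overlapping ellipsoids in $\mathbb R^n$ for which $W$ is finite and $|W|\ge16m^2$. The ratio $\|d\|/r$ can be taken arbitrarily small.*

*Proof.* Put $k=4m$. We first treat $n=2k-2$, with blocks of sizes $k-2$ and $k$.

*Step 1: the first block.* Choose $0<t_0<\dots<t_{2k}<1$. Choose a quadratic form $Q$ such that $Q(c(t))$ is a quartic with negative leading coefficient and one root in each of $(t_0,t_1),\dots,(t_3,t_4)$. Then $Q(c(t_i))$ is positive for $i=1,3$ and negative for all other $i$. Also, $Q$ is nonzero at the vertices.

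For each of the $k-2$ indices $i=5,7,\dots,2k-1$, let $\ell_i$ be the linear form with $\ell_i(c(t))=(t-t_i)^2+\eta^2$, where $\eta>0$. It is positive on $\Lambda_0\setminus\{0\}$. Put
$$B=\operatorname{diag}(\ell_i),\qquad \hat d=\sqrt\eta\,(1,\dots,1)^\top,\qquad \hat\psi=\hat d^\top B^{-1}\hat d.$$
As $\eta\to0$, the value $\hat\psi(c(t_i))$ tends to infinity for these indices and to zero for all others. Since $e_3<0$ on $\Omega$, for small $\eta$ we have
$$(-1)^i\,(e_3\hat\psi-jQ)(c(t_i))>0\qquad(0\le i\le2k,\ 1\le j\le m). \tag{5.2}$$

Symmetric matrices of corank at least two have codimension three. After a small generic perturbation of $B$, the matrix $B(x)$ therefore has corank at most one for all $x\ne0$, and $\hat p=\det B$ is strictly hyperbolic. The perturbation preserves (5.2) and the positive definiteness of $B$ on $\Lambda_0\setminus\{0\}$.

As $B$ is positive definite on $\Lambda_0\setminus\{0\}$ and negative definite on its negative, the eigenvalues of $\hat p$ lie strictly between the two eigenvalues of $e_2$ for $x\notin\mathbb R\mathbf 1$. So $e_2\hat p$ is strictly hyperbolic, and its cone is $\Lambda_0$.

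*Step 2: the curve $\gamma$.* Put $d'=\sqrt\delta\,\hat d$ with $\delta>0$, and $\hat q=\hat p\hat\psi$. Then
$$\Theta=\frac{\Gamma}{e_3\hat p},\qquad\Gamma=e_2\hat p-\delta e_3\hat q.$$
For small $\delta$, the form $\Gamma$ is strictly hyperbolic of degree $k$. Writing $\Lambda=\Lambda(\Gamma)$, we have $B\succ0$ and $e_1>0$ on $\Lambda\setminus\{0\}$, by continuity. At each vertex, $\Gamma=0$ and $\nu_2>0$, so the vertices lie on $\partial\Lambda$.

For $x_1,x_2>0$, the point $(0,x_1,x_2)$ lies in $\Lambda$ by convexity. It is an interior point, because $\Gamma=x_1x_2\hat p>0$ there. Decreasing $x_0$, we eventually reach $\partial\Lambda$. Hence $\gamma=\partial\Lambda\cap\Omega$ contains a point above every positive $(x_1,x_2)$. On $\gamma$ we have $\Theta=0$, $\nabla\Gamma\ne0$, and
$$e_2=\delta e_3\hat\psi<0. \tag{5.3}$$

Let $c_\delta(t)=c(t)-\nu_1(c(t))\mathbf 1\in\partial\Lambda$, where $\nu_1$ refers to $\Gamma$. Distinct values of $t$ give distinct rays. As $\delta\to0$, $c_\delta$ tends to $c$ uniformly on $[t_0,t_{2k}]$, so this path lies in $\gamma$ for small $\delta$.

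Put $F_j=e_2-\delta jQ$ for $1\le j\le m$. By (5.3), $F_j=\delta(e_3\hat\psi-jQ)$ on $\gamma$. For small $\delta$, (5.2) then shows that $F_j(c_\delta(t))$ has at least $2k$ zeros in $(t_0,t_{2k})$. Two different $F_j$ have no common zero on $\gamma$, as it would satisfy $e_2=0$.

Thus $F=F_1\cdots F_m$, of degree $k/2$, vanishes on at least $2km=8m^2$ rays of $\gamma$. It vanishes on only finitely many, because the rays of $\partial\Lambda$ form a closed analytic curve and $F$ is nonzero at the vertices.

*Step 3: the second block.* Fix $\delta$ and put
$$S=\Gamma+\epsilon F^2.$$
For small $\epsilon>0$, the form $S$ is strictly hyperbolic, and its second eigenvalue is positive on $\partial\Lambda\setminus\{0\}$. Write $S=\det C(x)$ by the Helton–Vinnikov theorem. On $\partial\Lambda\setminus\{0\}$ we have $S=\epsilon F^2\ge0$. Hence $C\succeq0$ there, and $C\succ0$ wherever $F\ne0$. In particular $C_0,C_1,C_2\succ0$, so Lemma 2.2 applies.

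On $\gamma$ we have $-\nabla\Theta=\nabla\Gamma/|e_3\hat p|\ne0$. By Lemma 2.2(a), rays with $F\ne0$ contribute nothing to $W$. On a ray with $F=0$ we have $S=0$ and $\nabla S=\nabla\Gamma$, so by Lemma 2.2(b) it contributes exactly two points. Therefore $16m^2\le|W|<\infty$.

After the substitution that makes $A_0=I$, we have $r=1$ and $\|d\|^2=\delta\,\hat d^\top B_0^{-1}\hat d$, which is arbitrarily small. For larger $n$, append a block $e_1I$ to $B$ and append zeros to $d'$. □

## 6. The number of local optima.

Although concentric ellipsoids have at most $2n$ global solutions when the number is finite, they can have quadratically many local ones.

### 6.1. Reduction to one variable.

Let $S$ be strictly hyperbolic of degree $n$, with the vertices in the interior of $\Lambda(S)$. Write $S=\det A(x)$ by the Helton–Vinnikov theorem and take $d=0$. For $0<t<1$, put
$$g_S(t)=\min_{s_0(w)=1}w^\top\Big(\frac{A_1}t+\frac{A_2}{1-t}\Big)w.$$
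The number $g_S(t)-z$ has the sign of $\nu_1(-z,1/t,1/(1-t))$. Since $A(x)$ has corank at most one for $x\ne0$, the value $g_S(t)$ is a simple generalized eigenvalue. Thus $g_S$ is analytic. It tends to infinity at both ends of $(0,1)$, so all of its local minimizers are strict.

**Lemma 6.1.** *If $g_S$ has $m$ local minimizers, then $h=s_1+s_2$ has at least $2m$ strict local minimizers on $\{s_0=1\}$.*

*Proof.* Let $t_*$ be a local minimizer, and let $\pm w_*$ attain $g_S(t_*)$. The convex function $s_1(w_*)^2/t+s_2(w_*)^2/(1-t)$ majorizes $g_S$ and agrees with it at $t_*$, so it is minimized at $t_*$. Write $t(w)=s_1(w)/h(w)$. By (5.1), $t(w_*)=t_*$ and $h(w_*)^2=g_S(t_*)$.

For $w$ near $\pm w_*$ with $s_0(w)=1$, we get
$$h(w)^2\ge g_S(t(w))\ge g_S(t_*).$$
Equality throughout forces $t(w)=t_*$ and then $w=\pm w_*$. Finally, $w_*$ determines $t_*$, so different local minimizers give different points. □

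### 6.2. An inductive construction.

**Lemma 6.2.** *For each $n\ge1$ there are a strictly hyperbolic form $S$ of degree $n$ and numbers $0<\alpha<\beta<1$ such that:*

*(i) $S(c(t))=(t-\alpha)(t-\beta)P(t)$, where $P$ has degree $2n-2$ and is positive on $\mathbb R$;*

*(ii) $\nu_2>0$ on $\partial\Lambda_0\setminus\{0\}$, if $n\ge2$;*

*(iii) $g_S$ has at least $\lfloor n^2/4\rfloor+1$ local minimizers in $(\alpha,\beta)$.*

*Proof.* Under (ii), the eigenvalue $\nu_1(c(t))$ has the sign of $S(c(t))$. So (i) and (ii) place the vertices inside $\Lambda(S)$, and they show that $g_S<1$ exactly on $(\alpha,\beta)$. For $n=1$, the linear form with $S(c(t))=(t-\alpha)(t-\beta)$ therefore has the required properties.

We now pass from $n$ to $n+2$. Choose
$$0<\alpha'<\alpha<\beta<\tau_1<\dots<\tau_{n+1}<\beta'<1$$
and a form $R$ of degree $n+2$ with
$$R(c(t))=(t-\alpha')(t-\beta')\prod_{i=1}^{n+1}(t-\tau_i)^2. \tag{6.1}$$
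Put $U=e_2S$ and $S_+=U+\epsilon R$ with small $\epsilon>0$. Note that $S_+(c(t))=\epsilon R(c(t))$.

We first check that $S_+$ is strictly hyperbolic. On each real projective line through $\mathbf 1$, the zeros of $U$ are real. They are simple, except for double zeros at $c(\alpha)$ and $c(\beta)$. At these two points the remaining eigenvalues of $U$ are positive.

Hence there is a small $\tau_0>0$ such that, for all $t$ in fixed neighborhoods of $\alpha$ and $\beta$ and all small $\epsilon$, the polynomial $S_+(c(t)-\tau\mathbf 1)$ is positive at $\tau=\pm\tau_0$. It is negative at $\tau=0$, by (6.1). So each double zero splits into two distinct real zeros. By compactness, all other zeros stay real and simple.

Next we check (ii). On $\partial\Lambda_0\setminus\{0\}$, the third eigenvalue of $U$ is positive. Its second eigenvalue is positive except on the rays through $c(t)$ with $t\in[\alpha,\beta]$. For $t\in(\alpha',\tau_1)$, the inequalities $S_+(c(t))<0$ and $\nu_3>0$ force $\nu_2>0$ for $S_+$. On the rest of the conic, $\nu_2>0$ holds by continuity.

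It follows that $g_{S_+}$ equals $1$ at $\tau_1,\dots,\tau_{n+1},\beta'$ and is smaller than $1$ between consecutive ones. This gives $n+1$ new local minimizers.

The old ones persist. Indeed, $\Lambda(U)=\Lambda_0\cap\Lambda(S)$, and $(-z,1/t,1/(1-t))$ is interior to $\Lambda_0$ for $z<1$. Hence $g_{S_+}(t)\to g_S(t)$ as $\epsilon\to0$ for each $t\in(\alpha,\beta)$. Each strict local minimizer of $g_S$ in this interval thus has a local minimizer of $g_{S_+}$ nearby. The total is at least
$$\lfloor n^2/4\rfloor+1+(n+1)=\lfloor(n+2)^2/4\rfloor+1.$$

Finally, keep $\epsilon$ fixed and add a small positive constant to the product of squares in (6.1). This gives (i) with $\alpha',\beta'$. It preserves strict hyperbolicity, (ii), and the lower bound on the number of local minimizers.

For $n=2$, make the same construction from $S=1$, with $0<\alpha'<\tau_1<\beta'<1$. Here $U=e_2$ is already strictly hyperbolic, and each of $(\alpha',\tau_1)$ and $(\tau_1,\beta')$ contains a local minimizer. □

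### 6.3. The order of growth.

**Theorem 6.3.** *For overlapping ellipsoids in $\mathbb R^n$, problem (1.1) has at most $(n+1)(n+2)$ strict local minimizers. For every $n\ge2$, there are concentric ellipsoids with at least $\lfloor n^2/2\rfloor+2$ of them.*

*Proof.* The second assertion follows from Lemmas 6.1 and 6.2, after the substitution that makes $A_0=I$.

For the first, take $m$ strict local minimizers. By Sard's theorem, a small generic change of $d$ makes $h$ a positive Morse function on the sphere with at least $m$ local minima. By the Morse inequalities it has at least $2m$ critical points. Indeed, for $n\ge3$ there are at least $m-1$ of index one and also a maximum, and for $n=2$ minima and maxima alternate.

Polar coordinates show that each critical point $w$ gives a nondegenerate critical point $u=h(w)w$ of $h(u)-\frac12\|u\|^2$. With $z_i=s_i(u)$ and $x_i=1/z_i$, it therefore gives an isolated complex solution of
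$$(x_1A_1+x_2A_2-I)u=d,\qquad x_iz_i=1,\qquad z_i^2=u^\top A_iu\qquad(i=1,2).$$
In the variable groups $(u,z_1,z_2)$ and $(x_1,x_2)$, there are $n+2$ equations of bidegree $(1,1)$ and two of bidegree $(2,0)$. The multihomogeneous Bézout theorem [11] bounds the number of isolated solutions by $4\binom{n+2}2$. Hence $m\le(n+1)(n+2)$. □

## 7. Conclusion and discussion.

The shortest translations separating two overlapping ellipsoids form a finite union of round spheres up to dimension four, and they need not do so from dimension five on. The largest finite number of global solutions and the largest number of strict local optima both grow quadratically with the dimension. Strict local minimizers give rise to nearby local minimizers after any sufficiently small perturbation, so having quadratically many local optima is not confined to degenerate data.

We have not determined the leading constants. They lie between $1/4$ and $3/8$ for $G(n)$, and between $1/2$ and $1$ for $L(n)$. The analogous gap for intersections of three quadrics is tied to the number of deeply nested ovals of a real plane curve [2], which suggests that the first may be hard to close. It would also be interesting to know which algebraic curves can occur as $W$ in higher dimensions.
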